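# On deep learning for hierarchical interaction models with arbitrarily many summands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized hierarchical interaction models are built by alternately composing $p$-smooth functions of $d^*$ variables and adding $K$ such compositions. For fixed $K$, Bauer and Kohler showed that sigmoidal neural networks achieve the rate $(\log n)^3n^{-2p/(2p+d^*)}$. We obtain this rate without the logarithm and with half as many layers. Our bound holds uniformly in $K\le\infty$ when the coefficients of each sum are bounded in $\ell_1$. If $d^*>2p$, infinitely many summands do not affect the rate. If $d^*<2p$, the rate saturates as $K$ grows, and we determine the resulting minimax rate up to constants for every level and every input dimension. It is always faster than $n^{-1/2}$. For $d^*\ge2$ it is the same at all positive levels, whereas for $d^*=1$ its exponent is a continued fraction whose length is the level.

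*AMS classification:* Primary 62G08; secondary 62G20, 41A46.

*Key words and phrases:* curse of dimensionality, metric entropy, minimax rate, neural networks, nonparametric regression.

## 1 Introduction

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. The task is to recover $m(x)=\mathbf E\{Y|X=x\}$ from the $n$ observations. An estimate $m_n$ is judged by its expected $L_2$ error
$$\mathcal R(m_n)=\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

### 1.2 Rate of convergence

Quantitative bounds on this error require regularity of $m$.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. For a function $f$ on a convex set $Q$, let $\|f\|_{p,Q}$ be the smallest $C$ with the following properties: all partial derivatives of order at most $q$ are continuous and bounded by $C$, and those of order $q$ are Hölder continuous with exponent $s$ and constant $C$. We omit $Q$ if it is the whole space.

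If only $\|m\|_p\le C$ is known, the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)).

### 1.3 Curse of dimensionality

This rate is slow for large $d$. Faster rates hold in the generalized hierarchical interaction models of Kohler and Krzyżak (2017), which contain additive models, interaction models, projection pursuit and the models of Horowitz and Mammen (2007). We normalize them in a way that makes sense for any number of summands. Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and put $\underline p=\min\{p,1\}$ and $\overline p=\max\{p,1\}$.

**Definition 2.** Let $d^*\in\{1,\dots,d\}$, $C\ge2$ and $K\in\mathbb N\cup\{\infty\}$. The classes $\mathcal G_l=\mathcal G_l(K,C)$ of **generalized hierarchical interaction models of order $d^*$ and level $l$** consist of the following functions on $B$:
$$\mathcal G_0=\big\{x\mapsto f(a_1^Tx,\dots,a_{d^*}^Tx):\ \|f\|_p\le C,\ \|a_j\|\le1\big\},$$
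$$\mathcal G_{l+1}=\Big\{\sum_{k=1}^K\mu_k\,g_k(f_{1,k},\dots,f_{d^*,k}):\ \sum_{k=1}^K|\mu_k|\le1,\ \|g_k\|_{\overline p}\le C,\ f_{j,k}\in\mathcal G_l\Big\}.$$

The index $\overline p$ expresses the usual requirement that the $g_k$ be Lipschitz continuous. The number $K$ is customarily treated as a constant. However, it equals $\binom d{d^*}$ for an interaction model, and projection pursuit provides no bound on it at all. We ask how much of the dimension reduction remains when $K$ is unrestricted.

### 1.4 Neural networks

Theorem 1 of Bauer and Kohler (2019) concerns least squares estimates over sigmoidal networks with $2l+2$ hidden layers. For fixed $K$ and large $n$ it gives
$$\mathcal R(m_n)\le c\cdot(\log n)^3\cdot n^{-\frac{2p}{2p+d^*}}.\tag{1}$$
Related bounds, which allow components of varying smoothness and order, are due to Schmidt-Hieber (2020) for sparse ReLU networks, Kohler and Langer (2021) for fully connected ReLU networks, and Langer (2021) for fully connected sigmoidal networks. Nagler and Langer (2026) reduced the logarithmic factor to $(\log n)^{2p/(2p+d^*)}$, and Nagler (2026) removed it for Hölder balls. These proofs count parameters, so for hierarchical models their bounds diverge as $K\to\infty$.

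Bounds that do not count parameters are known for norm-constrained networks. With one hidden layer the theory is well developed (Barron (1994), Bach (2017), Parhi and Nowak (2023), Yang and Zhou (2024)). In particular, Siegel and Xu (2024) found the sharp entropy exponent $2d/(d+2k+1)$ for the convex hull of ReLU$^k$ neurons. It agrees with the case $l=d^*=1$, $p=k+1$ of our exponent below.

For deep networks, Rademacher bounds such as those of Golowich, Rakhlin and Shamir (2018) give rates no faster than $n^{-1/2}$. Huang et al. (2026) study compositional functions in this way and describe fast rates for deep norm-constrained networks as largely open.

### 1.5 Main results in this article

We analyze a least squares estimate over sigmoidal networks with $l+1$ hidden layers. For fixed $K$ it satisfies (1) without the logarithm. For $d^*>2p$ this remains true up to $K=\infty$.

Our main finding concerns $d^*<2p$. Define
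$$\gamma_0=\frac{d^*}p,\qquad\gamma_{l+1}=\frac{2d}{2p+d-\max\{d^*,\ \underline p\,\gamma_l\}}.\tag{2}$$
We show that the minimax rate over $\mathcal G_l(\infty,C)$ is exactly $n^{-2/(2+\gamma_l)}$, and that the estimate attains it.

The upper bound rests on a submultiplicative norm that combines the supremum norm with a Gaussian width. This norm can be carried through both compositions and infinite sums. For the lower bound, we use each new level to modulate the hard functions of the previous level onto waves of higher frequency.

### 1.6 Notation

We write $a\lesssim b$ if $a\le c\cdot b$ for a constant $c$ that depends only on $p,d,d^*,l,C$, the constant $L$ of Section 2, and exponents that are fixed in the statement at hand. In particular, $c$ never depends on $n$, $K$ or the width of the network. We set $z_+=\max\{z,0\}$ and $\infty^0=1$.

For a class $\Phi$ of functions on $B$, let $H(\delta,\Phi)$ be the supremum, over all $k$ and $x_1,\dots,x_k\in B$, of the logarithm of the $\delta$-covering number of $\Phi$ in the seminorm $(k^{-1}\sum_if(x_i)^2)^{1/2}$. The logarithm of the covering number in the supremum norm is $H_\infty(\delta,\Phi)$. Centers of covers are arbitrary. They can be moved into the class by doubling $\delta$.

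### 1.7 Outline

Section 2 defines the estimate and states the results. Section 3 discusses special cases, and Section 4 gives the proofs.

## 2 Nonparametric regression estimation by multilayer feedforward neural networks

Let $\sigma:\mathbb R\to\mathbb R$ be infinitely differentiable and not a polynomial, for example the logistic squasher. Put
$$N_n=n^{\frac1{2p+d^*}},\qquad r=q+1+d^*,\qquad Q=[-C-1,C+1]^{d^*},$$
and choose any integer $W\ge(N_n+1)^{d^*}$. For $\pi\in\{p,\overline p\}$ let $\mathcal F_\pi$ be the set of all networks
$$t(z)=\sum_{i=1}^Wu_i\,\sigma(w_i^Tz+v_i)\qquad(z\in Q)$$
that satisfy
$$\|t\|_{\infty,Q}\le C,\qquad\|t\|_{\pi,Q}\le L,\qquad\|\partial^\alpha t\|_{\infty,Q}\le L\,N_n^{(|\alpha|-p)_+}\quad(|\alpha|\le r).\tag{3}$$
The weights $u_i,w_i,v_i$ are otherwise unrestricted. With $K_n=\min\{K,n\}$ define
$$\mathcal H^{(0)}=\big\{x\mapsto t(a_1^Tx,\dots,a_{d^*}^Tx):\ t\in\mathcal F_p,\ \|a_j\|\le1\big\},$$
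$$\mathcal H^{(l+1)}=\Big\{\sum_{k=1}^{K_n}\mu_k\,t_k(h_{1,k},\dots,h_{d^*,k}):\ \sum_k|\mu_k|\le1,\ t_k\in\mathcal F_{\overline p},\ h_{j,k}\in\mathcal H^{(l)}\Big\}.$$
After consecutive linear maps are merged, each element of $\mathcal H^{(l)}$ is a network with $l+1$ hidden layers. Let $m_n\in\mathcal H^{(l)}$ be any measurable choice with
$$\frac1n\sum_{i=1}^n|Y_i-m_n(X_i)|^2\le\inf_{h\in\mathcal H^{(l)}}\frac1n\sum_{i=1}^n|Y_i-h(X_i)|^2+\frac1n.\tag{4}$$

**Theorem 1.** *Let $n\ge2$ and $K\in\mathbb N\cup\{\infty\}$. Assume that $X\in B$ almost surely, that $m\in\mathcal G_l(K,C)$, and that*
$$\mathbf E\exp\big((Y-m(X))^2/C^2\big)\le2.\tag{5}$$
*If $L\ge L_0(p,d^*,C)$, then $\mathcal R(m_n)\le c_1\cdot r_n(K)$, where*
$$r_n(K)=\begin{cases}n^{-\frac{2p}{2p+d^*}}&\text{if }d^*>2p,\\[1mm]\min\{K^l,\log n\}\cdot n^{-\frac12}&\text{if }d^*=2p,\\[1mm]\min\Big\{K^{l\cdot\frac{2p-d^*}{2p+d^*}}\cdot n^{-\frac{2p}{2p+d^*}},\ n^{-\frac2{2+\gamma_l}}\Big\}&\text{if }d^*<2p.\end{cases}$$
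*The constant $c_1$ depends only on $p,d,d^*,l,C,L$. If $d^*>2p$ and $d^*\ge2$, it does not depend on $d$.*

**Theorem 2.** *Let $X$ be uniformly distributed on $B$, and let $Y-m(X)$ be standard normal and independent of $X$. Put $\mathcal R_n^*=\inf_{\hat m}\sup_{m\in\mathcal G_l(K,C)}\mathcal R(\hat m)$, where the infimum runs over all estimates. There is $c_2>0$, independent of $n\ge2$ and $K$, such that the following holds.*

**a)** *In all cases $\mathcal R_n^*\ge c_2\cdot n^{-2p/(2p+d^*)}$.*

**b)** *If $d^*<2p$ and $\gamma_l\le\gamma_1$, then $\mathcal R_n^*\ge c_2\cdot r_n(K)$ for every $K$.*

**c)** *If $d^*<2p$ and $n\le K\le\infty$, then $\mathcal R_n^*\ge c_2\cdot n^{-2/(2+\gamma_l)}$.*

**Remark 1.** Let $d^*<2p$. The inequality $\gamma_1\ge\gamma_0$ is equivalent to $(d-d^*)(2p-d^*)\ge0$, and the recursion (2) is monotone. Moreover, $\gamma_l<2$ implies $\max\{d^*,\underline p\gamma_l\}<2p$ and hence $\gamma_{l+1}<2$. Thus
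$$\gamma_0\le\gamma_1\le\gamma_2\le\dots<2.$$
If $\underline p\gamma_1\le d^*$, then $\gamma_l=\gamma_1$ for all $l\ge1$. Otherwise the sequence is strictly increasing. This happens exactly when $d^*=1$ and $d>2\overline p-1$.

**Remark 2.** Every distribution admitted by Bauer and Kohler satisfies our assumptions for some $C$. Indeed, rescale $X$ and the vectors $a_j$, multiply the components by smooth cutoff functions, and write $g_k=K^{-1}(Kg_k)$. Their condition $\mathbf E\exp(cY^2)<\infty$ gives (5) for large $C$. Hence Theorem 1 yields the rate in (1) without the logarithm for all $p>0$. Our network class differs from theirs: it restricts derivatives instead of weights, and it needs a smooth $\sigma$.

**Remark 3.** The bounds leave two gaps. For $d^*=2p$ and unbounded $K$ they differ by a factor of at most $\log n$. For $d^*=1<2p$, $d>2\overline p-1$ and $l\ge2$, sharpness is proved only for bounded $K$ and for $K\ge n$. We make no claim about the cost of computing (4).

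## 3 Application to special cases

**Order $d^*>2p$.** The minimax rate is $n^{-2p/(2p+d^*)}$ for every $K$, so one can take $K_n=n$ without knowing $K$. If also $d^*\ge2$, neither the input dimension nor the number of summands enters the bound. The threshold $d^*/p=2$ is the familiar one above which convex hulls preserve entropy exponents (Carl, Kyrezi and Pajor (1999)).

**Order $2\le d^*<2p$.** Here $r_n(K)$ is the minimax rate for every $K$. For $K=\infty$ it equals
$$n^{-\frac{2p+d-d^*}{2p+2d-d^*}}$$
at every level $l\ge1$. Further levels of infinite sums change only the constant.

**Order $d^*=1<2p$.** These models are iterated projection pursuit models, and they have the form of the Kolmogorov–Arnold networks of Liu et al. (2024). If $K=\infty$ and $d>2\overline p-1$, every additional level makes estimation polynomially harder. For example, $p=1$ and $d=2$ give the minimax rate
$$n^{-\frac{l+2}{2l+3}}.$$
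In general, $\gamma_l$ increases to the smaller root of $\underline p\gamma^2-(2p+d)\gamma+2d=0$. Theorems 1 and 2 also show that in this range $\mathcal G_{l+1}(\infty,C)$ is not contained in $\mathcal G_l(\infty,C')$ for any $C'$. So infinitely many summands cannot replace one level.

## 4 Proofs

### 4.1 Outline of the proof of Theorem 1

Lemma 1 reduces Theorem 1 to an approximation bound (Section 4.2) and to complexity bounds (Sections 4.3 and 4.4). The central step is Theorem 3.

Let $G_1,G_2,\dots$ be independent standard normal variables. For bounded $T\subseteq\mathbb R^k$ put $w(T)=\mathbf E\sup_{t\in T}|\sum_iG_it_i|$. For a family $\Phi=(\Phi_\theta)$ of functions on $B$ put
$$\|\Phi\|_\infty=\sup_{\theta,x}|\Phi_\theta(x)|,\qquad\|\Phi\|_G=\sup_k\ \sup_{x_1,\dots,x_k\in B}\frac1{\sqrt k}\,\mathbf E\sup_\theta\Big|\sum_{i=1}^kG_i\Phi_\theta(x_i)\Big|.$$
We use the following standard facts.

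**(F1)** (Kolmogorov and Tikhomirov; van der Vaart and Wellner (1996), Theorem 2.7.1.) On a fixed cube $Q'\subset\mathbb R^{d^*}$, the set $\{f:\|f\|_{\pi,Q'}\le A\}$ satisfies $H_\infty(\delta)\lesssim(A/\delta)^{d^*/\pi}$.

**(F2)** (Sudakov and Dudley; Vershynin (2018), Chapters 7 and 8.) If $T$ lies in the centered ball of radius $v$ and has Euclidean covering numbers $\mathcal N(\delta)$, then
$$\sup_{\delta>0}\delta\sqrt{\log\mathcal N(\delta)}\lesssim w(T)\lesssim\int_0^v\sqrt{1+\log\mathcal N(\delta)}\,d\delta.$$

**(F3)** (Maurey; Pisier (1981).) Let $\|f_k\|\le C$ in a Hilbert space and $\sum|\mu_k|\le1$. Then $\sum\mu_kf_k$ is within $C/\sqrt S$ of an average of $S$ elements of $\{0,\pm f_1,\pm f_2,\dots\}$, with repetitions allowed.

The next proof combines the offset symmetrization of Liang, Rakhlin and Sridharan (2015) with a layer decomposition of the noise as in Han and Wellner (2019).

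**Lemma 1.** *Let $\mathcal H$ be a class of continuous functions on $B$ bounded by $C$. Assume $|m|\le C$ and (5), and let $m_n$ satisfy (4) for $\mathcal H$. Put $\Delta=\inf_{h\in\mathcal H}\int|h-m|^2d\mathbf P_X$.*

**a)** *If $H(\delta,\mathcal H)\le V\delta^{-\tau}$ for all $\delta>0$, with $V\ge1$ and $0<\tau<2$, then $\mathcal R(m_n)\lesssim\Delta+(V/n)^{2/(2+\tau)}$.*

**b)** *If $\|\mathcal H\|_G\le A$ with $A\ge1$, then $\mathcal R(m_n)\lesssim\Delta+A/\sqrt n$.*

*The constants depend only on $C$ and $\tau$.*

**Proof.** In case a) put $A=\sqrt V$ and $\beta=1-\tau/2$. In case b) put $\beta=0$. For any $k$ points, the set of vectors $((h-m)(x_i))_{i\le k}$ of Euclidean norm at most $v$ has width
$$w\lesssim A\,v^\beta k^{(1-\beta)/2}.\tag{6}$$
In case a) this follows from (F2), and in case b) it is immediate.

Write $\xi=Y-m(X)$, $g=h-m$, $Z_g=g^2-2\xi g$ and $Z'_g=\frac32g^2-4\xi g$. Let $P$ and $P_n$ denote expectation and empirical mean. Then $PZ_g=Pg^2$, and (4) gives
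$$\mathcal R(m_n)\le2\Delta+\frac2n+\mathbf E\sup_g(PZ_g-2P_nZ_g).$$
We have $PZ_g-2P_nZ_g=(P-P_n)Z'_g-\frac12(P+P_n)g^2$. Symmetrization with an independent second sample and random signs $\epsilon_i$ therefore bounds the last expectation by
$$\frac2n\,\mathbf E\sup_{t\in T}\Big(S_t-\frac{\|t\|^2}2\Big),\qquad S_t=\sum_{i=1}^n\epsilon_i\Big(\frac32t_i^2-4\xi_it_i\Big),\tag{7}$$
where $T=\{(g(X_i))_{i\le n}\}$.

Condition on the data. Let $T(v)=\{t\in T:\|t\|\le v\}$ and $S(v)=\sup_{T(v)}|S_t|$, with $S(v)=0$ if $T(v)$ is empty. The $i$th summand of $S_t$ vanishes at zero and has Lipschitz constant $\omega_i=6C+4|\xi_i|$. The Kahane inequality and the contraction principle (Ledoux and Talagrand (1991), Theorems 4.7 and 4.12), followed by the comparison of Rademacher and Gaussian averages, yield
$$(\mathbf E_\epsilon S(v)^2)^{1/2}\lesssim\mathbf E_G\sup_{t\in T(v)}\Big|\sum_iG_i\omega_it_i\Big|.$$
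Write $\omega_i=\int_0^\infty1_{\{\omega_i>z\}}dz$ and apply (6) to the points with index in $I_z=\{i:\omega_i>z\}$. This gives
$$(\mathbf E_\epsilon S(v)^2)^{1/2}\lesssim\Gamma v^\beta,\qquad\Gamma=A\int_0^\infty|I_z|^{(1-\beta)/2}dz.$$

Let $v_j=2^j\Gamma^{1/(2-\beta)}$. The supremum in (7) is at most
$$S(v_0)+\sum_{j\ge1}\big(S(v_j)-v_j^2/8\big)_+\le S(v_0)+\sum_{j\ge1}2S(v_j)^2/v_j^2.$$
Since $\beta<1$, its conditional expectation is $\lesssim v_0^2$. By the inequalities of Minkowski and Jensen and by (5),
$$(\mathbf E\Gamma^2)^{1/2}\le A\,n^{(1-\beta)/2}\int_0^\infty\mathbf P\{\omega_1>z\}^{(1-\beta)/2}dz\lesssim A\,n^{(1-\beta)/2}.$$
Hence (7) is $\lesssim n^{-1}(\mathbf E\Gamma^2)^{1/(2-\beta)}\lesssim(A^2/n)^{1/(2-\beta)}$. This term also absorbs $2/n$. □

### 4.2 Approximation of hierarchical interaction models by neural networks

Fix a Schwartz function $\mathcal K$ on $\mathbb R^{d^*}$, even in each coordinate, whose Fourier transform equals one near zero and vanishes outside $[-1,1]^{d^*}$. For $N\ge1$ put
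$$g_N(z)=\int\mathcal K(y)\,g(z-y/N)\,dy.$$

**Lemma 2.** *If $\|g\|_\pi\le1$, then for each fixed multi-index $\alpha$*
$$\|g_N\|_\pi\lesssim1,\qquad\|g-g_N\|_\infty\lesssim N^{-\pi},$$
$$\|\partial^\alpha g_N\|_\infty\lesssim N^{(|\alpha|-\pi)_+},\qquad\|\partial^\alpha(g_{2N}-g_N)\|_\infty\lesssim N^{|\alpha|-\pi}.$$

**Proof.** The first bound, and the third for $|\alpha|<\pi$, follow by differentiating $g$ under the integral. For the others, put the derivatives on the kernel, which produces the factor $N^{|\alpha|}$. Then replace $g(z-y/N)$ by its Taylor polynomial of degree $\lceil\pi\rceil-1$ at $z$, with error $\lesssim(\|y\|/N)^\pi$. The kernel $\mathcal K$ reproduces polynomials. The kernel $\partial^\alpha\mathcal K$ annihilates those of degree less than $|\alpha|$. All derivatives of $2^{d^*}\mathcal K(2\,\cdot)-\mathcal K$ annihilate every polynomial. The bounds follow. □

The passage from polynomials to networks in the next proof is due to Mhaskar (1996). Mhaskar and Poggio (2016) used it for compositions.

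**Lemma 3.** *If $L\ge L_0(p,d^*,C)$ and $m\in\mathcal G_l(K,C)$, then*
$$\inf_{h\in\mathcal H^{(l)}}\int|h-m|^2d\mathbf P_X\lesssim n^{-\frac{2p}{2p+d^*}},$$
*with a constant independent of $d$.*

**Proof.** Write $N=N_n$. Let $\pi\in\{p,\overline p\}$ and $\|g\|_\pi\le C$. We first find $t\in\mathcal F_\pi$ with $\|t-g\|_{\infty,Q}\lesssim N^{-p}$.

Put $b=2(C+1)$ and $\psi(y)=g(b\cos y_1,\dots,b\cos y_{d^*})$. Then $\|\psi\|_\pi\lesssim1$. The function $\psi_N$ is a trigonometric polynomial that is even and of degree at most $N$ in each variable. Thus $\psi_N(y)=P(b\cos y_1,\dots,b\cos y_{d^*})$ for an algebraic polynomial $P$ of degree at most $N$ in each variable. Since $\arccos(z/b)$ is smooth for $|z|\le b/2$, Lemma 2 gives
$$\|P-g\|_{\infty,Q}\lesssim N^{-\pi},\qquad\|P\|_{\pi,Q}\lesssim1,\qquad\|\partial^\alpha P\|_{\infty,Q}\lesssim N^{(|\alpha|-\pi)_+}\quad(|\alpha|\le r).$$

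Choose an interval on which $\sigma^{(d^*\lfloor N\rfloor)}$ has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there, so all of them are nonzero at some point $v$. For $\alpha\in\{0,\dots,\lfloor N\rfloor\}^{d^*}$ we have
$$\partial_w^\alpha\,\sigma(w^Tz+v)\big|_{w=0}=\sigma^{(|\alpha|)}(v)\,z^\alpha.$$
The corresponding difference quotients use only nodes $w\in\eta\cdot\{0,\dots,\lfloor N\rfloor\}^{d^*}$, and they converge in $C^r(Q)$ as $\eta\to0$. So a network with $(\lfloor N\rfloor+1)^{d^*}\le W$ neurons satisfies the same bounds as $P$. Multiplying it by $C/(C+cN^{-\pi})$ for a suitable $c$ gives a network $t$ that satisfies (3) and $\|t-g\|_{\infty,Q}\lesssim N^{-p}$.

This settles $l=0$. For the induction step, if $K>n$, use (F3) in $L_2(\mathbf P_X)$ to reduce the outer sum to $n$ terms. The error is at most $Cn^{-1/2}\le CN^{-p}$. Then use
$$|t(h_1,\dots,h_{d^*})-g(f_1,\dots,f_{d^*})|\le\|t-g\|_{\infty,Q}+c\sum_j|h_j-f_j|\tag{8}$$
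together with $\sum|\mu_k|\le1$. □

### 4.3 Entropy of models with infinitely many summands

**Theorem 3.** *If $d^*<2p$, then $H(\delta,\mathcal G_l(\infty,C))\lesssim\delta^{-\gamma_l}$ for all $\delta>0$.*

We need two lemmas. Sums and products of families with a common index set are formed index by index.

**Lemma 4.** **a)** *$\|\cdot\|_G$ is a seminorm with $\|\Phi\|_\infty\lesssim\|\Phi\|_G$. It does not increase when $\Phi$ is replaced by the family of all series $\sum\mu_k\Phi_{\theta_k}$ with $\sum|\mu_k|\le1$.*

**b)** *Let $\Psi_\theta(x)=\int_0^1\lambda(x,t)\,\Phi^t_\theta(T(x,t))\,dt$, where $|\lambda|\le1$ and $T(x,t)\in B$, and neither $\lambda$ nor $T$ depends on $\theta$. Then $\|\Psi\|_G\le\sup_t\|\Phi^t\|_G$.*

**c)** *$\|\Phi\Psi\|_G\lesssim\|\Phi\|_\infty\|\Psi\|_G+\|\Phi\|_G\|\Psi\|_\infty$.*

**Proof.** Part a) follows from the triangle inequality and the choice $k=1$.

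For b), move the integral outside the supremum and the expectation. The expected supremum is convex and even in each multiplier $\lambda(x_i,t)$, so it is largest when all multipliers equal one.

For c), we have pointwise
$$|\Phi_\theta\Psi_\theta-\Phi_{\theta'}\Psi_{\theta'}|^2\le2\|\Phi\|_\infty^2|\Psi_\theta-\Psi_{\theta'}|^2+2\|\Psi\|_\infty^2|\Phi_\theta-\Phi_{\theta'}|^2.$$
By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum. Comparison with a sum of two independent processes thus proves c) without the absolute value. To restore it, use $\mathbf E\sup|Z_\theta|\le2\,\mathbf E\sup Z_\theta+\mathbf E|Z_{\theta_0}|$ and part a). □

**Lemma 5.** *Let $M\ge1$ and $0<\gamma<2$. Let $\psi=(\psi_\theta)$ be a family of functions on $\mathbb R^{d^*}$ with $\|\partial^\beta\psi_\theta\|_\infty\lesssim M^{|\beta|}$ for $|\beta|\le d^*$. Let $F=(F_1,\dots,F_{d^*})$ consist of families with $\|F_i\|_\infty\lesssim1$ and $H(\delta,F_i)\lesssim\delta^{-\gamma}$. Then*
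$$\|\psi(F)\|_G\lesssim M^{\max\{d^*,\gamma\}/2}.$$

**Proof.** The $\psi_\theta$ have Lipschitz constant $\lesssim M$. By (F1) with $\pi=d^*$,
$$H(\delta,\psi(F))\lesssim M^{d^*}/\delta+(M/\delta)^\gamma.$$
Since $\|\psi(F)\|_\infty\lesssim1$, the assertion follows from (F2). □

**Proof of Theorem 3.** We use induction on $l$, for all $C$ simultaneously. Only $\delta\le C$ needs to be considered. For $l=0$, cover the outer function by (F1) and the vectors $a_j$ at scale $c\,\delta^{1/\underline p}$. This gives $H\lesssim\delta^{-d^*/p}+\log(2+1/\delta)\lesssim\delta^{-\gamma_0}$.

Now let $l\ge1$. Put $\gamma=\gamma_{l-1}<2$ and $e=\max\{d^*,\underline p\gamma\}<2p$. For $N\ge1$ define
$$\|\Phi\|_{[N]}=\|\Phi\|_\infty+N^{-e/2}\|\Phi\|_G.$$
By Lemma 4 c), uniformly in $N$,
$$\|\Phi\Psi\|_{[N]}\lesssim\|\Phi\|_{[N]}\,\|\Psi\|_{[N]}.\tag{9}$$

Put $M=N^{\underline p}$, so that $M^{-\overline p}=N^{-p}$ and $M^{\max\{d^*,\gamma\}}\le N^e$. Let $\Phi_j$ be the family $\mathcal G_j(\infty,C)$, indexed by all representations as in Definition 2. Let $\Phi_j^N$ arise from it by replacing each function $f$ of level zero by $f_N$ and each outer function $g$ by $g_M$. By Lemma 2, the members of $\Phi_j^N$ lie in $\mathcal G_j(\infty,cC)$ with $c$ independent of $N$. The induction hypothesis and Remark 1 therefore give
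$$H(\delta,\Phi_j)+H(\delta,\Phi_j^N)\lesssim\delta^{-\gamma}\qquad(j<l).\tag{10}$$

We claim that for $j=0,\dots,l$ and $|\alpha|\le q+1$,
$$\|\Phi_j-\Phi_j^N\|_{[N]}\lesssim N^{-p},\qquad\|\partial^\alpha\Phi_j^N\|_{[N]}\lesssim N^{(|\alpha|-p)_+}.\tag{11}$$

*Step 1: proof of (11) for $j=0$.* The linear forms $a^Tx$ have entropy $\lesssim\delta^{-1}$. Expand
$$f-f_N=\sum_{i\ge0}(f_{2^{i+1}N}-f_{2^iN}).$$
By Lemma 2, the $i$th term is $(2^iN)^{-p}$ times a function admitted in Lemma 5 at scale $2^iN$. Hence
$$\|\Phi_0-\Phi_0^N\|_G\lesssim\sum_{i\ge0}(2^iN)^{-p+d^*/2}\lesssim N^{-p+e/2}.$$
Next, $\partial^\alpha\Phi_0^N$ is a combination, with bounded coefficients, of the functions $(\partial^\beta f_N)(a_1^Tx,\dots,a_{d^*}^Tx)$ with $|\beta|=|\alpha|$. Lemma 5 applies to $N^{-(|\beta|-p)_+}\partial^\beta f_N$ at scale $N$. The bounds in the supremum norm follow from Lemma 2.

*Step 2: from $j<l$ to $j+1$.* By Lemma 4 a) it suffices to treat single terms $g(F)$, where $F$ is a $d^*$-tuple from $\Phi_j$. Termwise differentiation of the series is justified by the uniform bounds below. Let $F^N$ be the corresponding tuple from $\Phi_j^N$, and put $F^{N,t}=F^N+t(F-F^N)$ for $t\in[0,1]$. By (10), the coordinates of $F^{N,t}$ have entropy $\lesssim\delta^{-\gamma}$. Lemmas 2 and 5 give, uniformly in $t$,
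$$\|(\partial^\beta g_M)(F^{N,t})\|_{[N]}\lesssim M^{(|\beta|-\overline p)_+}\qquad(|\beta|\le q+1).\tag{12}$$

Now write
$$g(F)-g_M(F^N)=(g-g_M)(F)+\sum_{i=1}^{d^*}(F_i-F_i^N)\int_0^1(\partial_ig_M)(F^{N,t})\,dt.$$
The first term has supremum norm $\lesssim N^{-p}$. Since $\max\{d^*,\gamma\}<2\overline p$, the expansion used in Step 1 bounds its $G$-norm by a constant times
$$\sum_{i\ge0}(2^iM)^{-\overline p+\max\{d^*,\gamma\}/2}\lesssim N^{-p+e/2}.$$
The integrals have $[N]$-norm $\lesssim1$ by (12), Lemma 4 b) and $\overline p\ge1$. So (9) and (11) for $j$ give the first bound in (11) for $j+1$.

For $\alpha=0$ the second bound is (12). For $|\alpha|\ge1$, the chain rule expresses $\partial^\alpha[g_M(F^N)]$ as a sum of boundedly many terms
$$(\partial^\beta g_M)(F^N)\prod_{i=1}^k\partial^{\alpha_i}F^N_{j_i},\qquad|\beta|=k,\quad|\alpha_i|\ge1,\quad\sum_i|\alpha_i|=|\alpha|.$$
By (9), (11) and (12), such a term has $[N]$-norm $\lesssim N^E$, where
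$$E=\underline p\,(k-\overline p)_++\sum_i(|\alpha_i|-p)_+.$$
If $p\le1$, then $E=|\alpha|-p$. If $p>1$, then $E\le(|\alpha|-p)_+$, because $z\mapsto(z-(p-1))_+$ is superadditive on $[0,\infty)$ and $(k-1)+\sum_i(|\alpha_i|-1)=|\alpha|-1$. This proves (11).

*Step 3: from (11) to entropy.* We use a multiscale decomposition in the manner of Birman and Solomjak (1967). For $N=2^i$, partition $B$ into $\lesssim N^d$ convex cells by a grid of mesh $1/N$, and fix a point in each cell. Let $P_i$ be the family obtained from $\Phi_l^N$ by taking, on each cell, the Taylor polynomial of degree $q$ at that point. The integral form of the remainder, Lemma 4 b) and (11) give
$$\|\Phi_l^N-P_i\|_G\lesssim N^{-(q+1)}N^{q+1-p}N^{e/2}.$$
Put $\delta_i=2^{-i(2p+d-e)/2}=2^{-id/\gamma_l}$. Together with (11) we obtain
$$\|\Phi_l-P_i\|_G\lesssim2^{id/2}\delta_i,\qquad\|P_0\|_G\lesssim1.$$

Let $\Psi_0=P_0$ and $\Psi_i=P_i-P_{i-1}$, and fix $J\in\mathbb N_0$. Then
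$$\Phi_l=\sum_{i=0}^J\Psi_i+(\Phi_l-P_J).$$
By (F2), $H(\delta_i,\Psi_i)\lesssim2^{id}$ and $H(\delta_J,\Phi_l-P_J)\lesssim2^{Jd}$. The family $\Psi_i$ lies in a linear space of dimension $\lesssim2^{id}$. Refining each ball by the usual volume argument gives
$$H(2^{i-J}\delta_J,\Psi_i)\lesssim2^{id}(1+J-i).$$
Adding the covers yields
$$H(3\delta_J,\Phi_l)\lesssim\sum_{i=0}^J2^{id}(1+J-i)\lesssim2^{Jd}=\delta_J^{-\gamma_l}.$$
Monotonicity in $\delta$ completes the proof. □

### 4.4 Further bounds on the complexity of the networks

**Lemma 6.** *Let $K<\infty$, $V\ge1$ and $0<\tau<2$. If $H_\infty(\delta,\mathcal F_\pi)\lesssim V\delta^{-\tau}$ for $\pi\in\{p,\overline p\}$, then*
$$H(\delta,\mathcal H^{(l)})\lesssim K^{l(1-\tau/2)}\,V\delta^{-\tau}.$$

**Proof.** The case $l=0$ follows as in Theorem 3. By (8), composition preserves a bound of this form. It therefore suffices to prove the following. If a class $\mathcal A$ is bounded by $C$ and $H(\delta,\mathcal A)\le V\delta^{-\tau}$, then the sums $\sum_{k\le K}\mu_ka_k$ with $a_k\in\mathcal A$ and $\sum|\mu_k|\le1$ have entropy $\lesssim K^{1-\tau/2}V\delta^{-\tau}$.

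Fix the points, and identify functions isometrically with vectors in Euclidean space. Put $\eta=\delta\sqrt K$. If $\eta\ge1$, we use that $\mathcal A$ and its absolutely convex hull have width $\lesssim\sqrt V$. By (F2), the entropy is then $\lesssim V\delta^{-2}\le K^{1-\tau/2}V\delta^{-\tau}$.

If $\eta<1$, take a minimal $\eta$-cover of $\mathcal A$ with centers bounded by $C$, and let $\bar a$ be the center assigned to $a$. By (F2), the set $\{a-\bar a:a\in\mathcal A\}$ has width $\lesssim\sqrt V\eta^{1-\tau/2}$. Hence the sums $\sum\mu_k(a_k-\bar a_k)$ have $\delta$-entropy
$$\lesssim V\eta^{2-\tau}/\delta^2=KV\eta^{-\tau}.$$
There are at most $\exp(KV\eta^{-\tau})$ tuples $(\bar a_1,\dots,\bar a_K)$. For each of them, (F3) with $S=\lceil C^2/\delta^2\rceil$ covers the sums $\sum\mu_k\bar a_k$ by $\binom{S+2K}{2K}$ balls of radius $\delta$. The logarithm of this number is $\lesssim K\log(2+\eta^{-2})\lesssim K\eta^{-\tau}$. Since $KV\eta^{-\tau}=K^{1-\tau/2}V\delta^{-\tau}$, the claim follows. □

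The next lemma is a chain rule in the spirit of Maurer (2016). Its proof uses Talagrand's functional
$$\mathfrak g(T,\rho)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}_\rho A_j(t).$$
The infimum runs over nested partitions of $T$ with one cell at step $0$ and at most $2^{2^j}$ cells at step $j$, and $A_j(t)$ is the cell containing $t$. This functional is bounded by a constant times Dudley's entropy integral. For Euclidean distance it is equivalent, up to absolute constants, to $\mathbf E\sup_t\sum_iG_it_i$ (Talagrand (2014), Theorem 2.4.1). Common refinements show that $\mathfrak g(T,\rho_1+\rho_2)\lesssim\mathfrak g(T,\rho_1)+\mathfrak g(T,\rho_2)$.

**Lemma 7.** *Let $\mathcal F$ be a class of functions on $Q$ that are bounded by $C$ and have Lipschitz constant $\Lambda$. Let $\mathcal A$ be a class of functions from $B$ to $[-C,C]$. Then, with a constant depending only on $d^*$,*
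$$\big\|\{t(a_1,\dots,a_{d^*}):t\in\mathcal F,\ a_j\in\mathcal A\}\big\|_G\lesssim J(\mathcal F)+\Lambda\|\mathcal A\|_G,$$
*where $J(\mathcal F)=\int_0^C\sqrt{1+H_\infty(\delta,\mathcal F)}\,d\delta$.*

**Proof.** At $k$ fixed points, the Euclidean distance between the value vectors of two such compositions is at most
$$\sqrt k\,\|t-t'\|_{\infty,Q}+\Lambda\sum_{j=1}^{d^*}\Big(\sum_{i=1}^k|a_j(x_i)-a_j'(x_i)|^2\Big)^{1/2}.$$
The functional $\mathfrak g$ of the first pseudometric is $\lesssim\sqrt k\,J(\mathcal F)$. For each of the others it is $\lesssim\Lambda\sqrt k\,\|\mathcal A\|_G$. Subadditivity bounds the expected supremum. Inserting the absolute value costs a factor two and a term $C\sqrt k\le J(\mathcal F)\sqrt k$. □

### 4.5 Proof of Theorem 1

By Lemma 3, the term $\Delta$ in Lemma 1 is $\lesssim n^{-2p/(2p+d^*)}\lesssim r_n(K)$. Write $N=N_n$ and $\tau=d^*/r<1$. By (3) and (F1), for $\pi\in\{p,\overline p\}$,
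$$H_\infty(\delta,\mathcal F_\pi)\lesssim\min\big\{\delta^{-d^*/p},\ N^{d^*-p\tau}\delta^{-\tau}\big\}.\tag{13}$$

*The case $d^*<2p$.* Multiply each subnetwork by a fixed smooth function that equals one on $[-C,C]^{d^*}$ and is supported in the interior of $Q$. This does not change the network on $B$, and it shows that $\mathcal H^{(l)}\subseteq\mathcal G_l(\infty,C')$ for some $C'\lesssim1$. Theorem 3 and Lemma 1 a) give the bound $n^{-2/(2+\gamma_l)}$. For finite $K$, the first bound in (13), Lemma 6 and Lemma 1 a) give
$$\mathcal R(m_n)\lesssim\big(K^{l(1-\gamma_0/2)}/n\big)^{\frac2{2+\gamma_0}}=K^{l\cdot\frac{2p-d^*}{2p+d^*}}\,n^{-\frac{2p}{2p+d^*}}.$$

*The case $d^*\ge2p$.* Put $A=N^{d^*/2-p}$ if $d^*>2p$, and $A=1+\log n$ if $d^*=2p$. Splitting the integral at $\delta=N^{-p}$ and using (13) shows that $J(\mathcal F_\pi)\lesssim A$.

We first check that $\|\mathcal H^{(0)}\|_G\lesssim A$. The linear forms $a^Tx$ have $G$-norm at most one, since $\mathbf E\|\sum_{i\le k}G_ix_i\|\le\sqrt k$. If $d^*\ge2$, the elements of $\mathcal F_p$ have Lipschitz constant $\lesssim N^{(1-p)_+}\le A$. So Lemma 7 gives the claim, with a constant independent of $d$. If $d^*=1$, the claim follows from (F2) and
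$$H(\delta,\mathcal H^{(0)})\lesssim H_\infty(\delta/4,\mathcal F_p)+\log(2+1/\delta).$$

The elements of $\mathcal F_{\overline p}$ have Lipschitz constant $\lesssim1$. Repeated use of Lemma 7 and Lemma 4 a) therefore gives $\|\mathcal H^{(l)}\|_G\lesssim A$, and Lemma 1 b) yields $\mathcal R(m_n)\lesssim A/\sqrt n$. For $d^*>2p$ this equals $n^{-2p/(2p+d^*)}$. None of the constants used here depends on $d$ when $d^*\ge2$.

For $d^*=2p$ we have obtained the bound $n^{-1/2}\log n$. In addition, Lemma 6 with $V=N^{d^*-p\tau}$ and Lemma 1 a) give
$$\mathcal R(m_n)\lesssim K^l(V/n)^{2/(2+\tau)}=K^lN^{-2p}=K^ln^{-1/2}.\qquad\square$$

### 4.6 Proof of Theorem 2

Let $\nu$ be the uniform distribution on $B$. Norms and inner products of functions without a subscript refer to $L_2(\nu)$. We consider random fields
$$U(x)=\sum_iy_i\varphi_i(x),\qquad\kappa(x,x')=\sum_i\varphi_i(x)\varphi_i(x').$$
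Here the sum is finite and the $y_i$ are independent random signs. The functions $\varphi_i$ may depend on an auxiliary random variable $\Omega$ that is independent of $y$. We say that $U$ has **rank $D$** with constant $c_*$ if, for all $x\in B$,
$$\mathbf E\kappa(x,x)=1,\qquad\kappa(x,x)\le c_*,\qquad\mathbf E\iint\kappa^2\,d\nu\,d\nu\le c_*/D.$$
If $U_1,\dots,U_k$ are independent copies of $U$, each with its own $\Omega$, then $k^{-1/2}\sum_jU_j$ is a field of the same kind. Its kernel $\kappa_k$ is the average of the individual kernels. Hence
$$\mathbf E\iint\kappa_k^2\le\iint(\mathbf E\kappa)^2+\frac1k\,\mathbf E\iint\kappa^2.\tag{14}$$

The next proof bounds a correlation by a Kullback–Leibler divergence, as in Russo and Zou (2016).

**Lemma 8.** *Let $U$ have rank $D$. Let $F=F(\Omega,y)$ be a random function with $\mathbf E\|F-U\|^2\le1/16$, and suppose that $\varepsilon F\in\mathcal G_l(K,C)$ almost surely. Then*
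$$\mathcal R_n^*\ge\frac1{16}\min\Big\{\varepsilon^2,\ \frac D{3000\,c_*n}\Big\}.$$

**Proof.** The model is closed under multiplication by numbers in $[-1,1]$. We may therefore decrease $\varepsilon$ until $\varepsilon^2$ equals the minimum above. Use $m=\varepsilon F$ as a prior. Suppose that some estimate $\hat m$ has Bayes risk at most $\varepsilon^2/16$, and put $V=\hat m/\varepsilon$. Then $\mathbf E\|V-U\|^2\le1/4$. Since $\mathbf E\|U\|^2=1$,
$$\mathbf E\langle U,V\rangle\ge\tfrac12,\qquad\mathbf E\|V\|^2\le\tfrac94,\qquad\mathbf E\|F\|^2\le2.$$

Put $\lambda=36c_*/D$. Given $\Omega$, let $\Pi$ be the spectral projection of the integral operator with kernel $\kappa$ onto the eigenvalues in $[0,\lambda]$. The sum of the remaining eigenvalues is at most $\lambda^{-1}\iint\kappa^2$. Thus $\mathbf E\|U-\Pi U\|^2\le1/36$, and consequently $\mathbf E\langle\Pi U,V\rangle\ge1/4$.

Let $\mathbf P$ be the joint law of $\Omega$, $y$ and the data. Let $\mathbf Q$ be the law under which the data are generated with $m=0$, independently of $(\Omega,y)$. Then
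$$\mathrm{KL}(\mathbf P,\mathbf Q)=\tfrac12n\varepsilon^2\,\mathbf E\|F\|^2\le n\varepsilon^2.$$
Put $Z=t\langle\Pi U,V\rangle-t^2\lambda\|V\|^2/2$ for $t>0$. We have $\sum_i\langle\varphi_i,\Pi V\rangle^2\le\lambda\|V\|^2$. Integrating over $y$ and using $\cosh z\le\exp(z^2/2)$ therefore gives $\mathbf E_{\mathbf Q}\exp(Z)\le1$. The variational inequality $\mathbf E_{\mathbf P}Z\le\mathrm{KL}(\mathbf P,\mathbf Q)+\log\mathbf E_{\mathbf Q}\exp(Z)$ yields
$$\frac t4-\frac98t^2\lambda\le n\varepsilon^2.$$
For $t=1/(9\lambda)$ this reads $D/(2592c_*)\le n\varepsilon^2$, which is a contradiction. □

**Proof of Theorem 2.** *Step 1: a field of level zero.* Fix a smooth function $\psi$ with compact support in $(0,1)^{d^*}$ and $\int\psi^2=1$, whose moments of order at most $d$ vanish. Let $A$ be a uniformly distributed $d^*\times d$ matrix with orthonormal rows, and let $u$ be independent of $A$ and uniform on $[0,1]^{d^*}$. For $N\ge1$ set
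$$U(x)=\sum_{i\in\mathbb Z^{d^*},\ \|i\|_\infty\le N+2}y_i\,\psi(NAx-i-u).$$
The summands have disjoint supports. Hence $cN^{-p}U\in\mathcal G_0$ for some constant $c>0$, and $|\kappa|\le\|\psi\|_\infty^2$. The kernel vanishes unless $\|A(x-x')\|_\infty\le1/N$, so $\iint\kappa^2\lesssim N^{-d^*}$.

Let $\omega$ be independent of $A$ with density $(2\pi)^{-d^*}|\hat\psi|^2$. Averaging over $u$ and then over $A$ gives
$$\mathbf E\kappa(x,x')=\mathbf E\exp\big(\mathrm iN(A^T\omega)^T(x-x')\big).$$
In particular, $\mathbf E\kappa(x,x)=1$. The vector $A^T\omega$ is rotation invariant and has length $\|\omega\|$. By the moment condition, its density at $z\in\mathbb R^d$ is
$$\lesssim\|z\|^{d^*-d}\min\{1,\|z\|^{2d}\}\le1.$$
A bounded density is square integrable, so Plancherel's theorem gives $\iint(\mathbf E\kappa)^2\lesssim N^{-d}$.

*Step 2: averaging.* For a small constant $c>0$ there is a function $g$ with $\|g\|_{\overline p}\le C$ and $g(z)=cz_1$ on $[-C,C]^{d^*}$. Consequently, for finite $k\le K$, the class $\mathcal G_l$ contains $c^l$ times any average of $k^l$ elements of $\mathcal G_0$. By (14), we obtain a field $U$ and a number $\varepsilon$ with $\varepsilon U\in\mathcal G_l$, where
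$$U\text{ has rank }\min\{k^lN^{d^*},N^d\},\qquad\varepsilon\gtrsim N^{-p}k^{-l/2}.\tag{15}$$
Lemma 8 with $F=U$, $k=1$ and $N=N_n$ proves a). It also proves b) and c) for $l=0$.

Now let $d^*<2p$ and $l\ge1$. Put
$$K^*=n^{\frac{d-d^*}{2p+2d-d^*}},\qquad k=\min\{K,\lfloor(K^*)^{1/l}\rfloor\},\qquad N=(n/k^{2l})^{\frac1{2p+d^*}}.$$
Then $N\ge1$, and $k^l\le K^*$ implies $k^lN^{d^*}\le N^d$. Moreover, $k^l\gtrsim\min\{K^l,K^*\}$. Lemma 8 gives
$$\mathcal R_n^*\gtrsim k^{l\cdot\frac{2p-d^*}{2p+d^*}}n^{-\frac{2p}{2p+d^*}}\gtrsim\min\Big\{K^{l\cdot\frac{2p-d^*}{2p+d^*}}n^{-\frac{2p}{2p+d^*}},\ n^{-\frac2{2+\gamma_1}}\Big\}.$$
This proves b). Since $K^*\le n$, it also proves c) when $\gamma_l=\gamma_1$.

*Step 3: modulation.* By Remark 1, in the remaining case we have $d^*=1$, $d\ge2$ and $1<\underline p\gamma_j<2$ for all $j\ge1$. We prove the following statement by induction on $j\ge1$.

> There is a constant $c_*$, and for every $\eta>0$ a constant $c(\eta)>0$, with the following property. For every $D\ge1$ there are a field $U$ of rank $D$ with constant $c_*$ and a random function $F$, odd in $y$, such that
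> $$\mathbf E\|F-U\|^2\le\eta^2,\qquad c(\eta)\,D^{-1/\gamma_j}F\in\mathcal G_j(\infty,C).$$

For $j=1$, use (15) with $l=1$, $N=D^{1/d}$, $k=\lceil N^{d-1}\rceil$ and $F=U$.

Assume the statement for $j$, and let $D'\ge1$ and $\eta'>0$ be given. Put
$$N=(D')^{1/d},\qquad M=N^{\underline p},\qquad e=\underline p\gamma_j,\qquad D=N^e=M^{\gamma_j}.$$
Take $(U,F)$ for this $D$ and for $\eta=\eta'/4$, so that $c(\eta)F/M\in\mathcal G_j$. Enlarge $\Omega$ by independent variables $a$, uniform on $B$, and $\vartheta$, uniform on $[0,2\pi]$. With $t=\min\{c(\eta),\eta'/(8c_*)\}$ define
$$U'(x)=\sqrt2\cos(Na^Tx+\vartheta)\,U(x),\qquad F'(x)=\sqrt2\cos(Na^Tx+\vartheta)\,\frac{\sin(tF(x))}t.$$
We have $|t^{-1}\sin(tF)-U|\le|F-U|+tU^2$ and $\mathbf EU(x)^4\le3c_*^2$. Therefore
$$(\mathbf E\|F'-U'\|^2)^{1/2}\le\sqrt2\,(\eta+\sqrt3\,c_*t)\le\eta'.$$

We next show that a multiple of $F'$ has level $j+1$. On $B$ define
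$$v(x)=\begin{cases}a^Tx+\vartheta/N&\text{if }p>1,\\ N^{-p}\arccos\big(\cos(Na^Tx+\vartheta)\big)&\text{if }p\le1.\end{cases}$$
In both cases $\cos(Mv(x))=\cos(Na^Tx+\vartheta)$, and $v$ is a function of $a^Tx$ with $p$-norm $\lesssim1$. As in Step 2, $\lambda_1v\in\mathcal G_j(1,C)$ for a constant $\lambda_1\in(0,1]$. The class $\mathcal G_j(\infty,C)$ is absolutely convex and $t\le c(\eta)$, so it contains
$$f_\pm=\frac{\lambda_1}2\Big(v\pm\frac{tF}M\Big).$$
The function $g(z)=\lambda_2M^{-\overline p}\sin(2Mz/\lambda_1)$ satisfies $\|g\|_{\overline p}\le C$ for a small constant $\lambda_2>0$. Hence $\mathcal G_{j+1}(\infty,C)$ contains
$$\tfrac12g(f_+)-\tfrac12g(f_-)=\lambda_2N^{-p}\cos(Mv)\sin(tF)=\frac{\lambda_2t}{\sqrt2}\,N^{-p}F'.\tag{16}$$

The kernel $\kappa'$ of $U'$ satisfies $\mathbf E\kappa'(x,x)=1$, $\kappa'(x,x)\le2c_*$ and $\mathbf E\iint(\kappa')^2\le4c_*/D$. Furthermore,
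$$\mathbf E\kappa'(x,x')=\mathbf E\kappa(x,x')\cdot\mathbf E\cos\big(Na^T(x-x')\big).$$
Since $|\mathbf E\kappa|\le1$ and $a$ has a bounded density, Plancherel's theorem gives $\iint(\mathbf E\kappa')^2\lesssim N^{-d}$.

Take $k=\lceil N^{d-e}\rceil$ independent copies of $(U',F')$, and let $(\bar U,\bar F)$ be their sum divided by $\sqrt k$. By (14), $\bar U$ has rank $N^d=D'$, with a constant that does not depend on $\eta'$. The copies of $F'-U'$ are independent, and they are centered because they are odd in $y$. Hence $\mathbf E\|\bar F-\bar U\|^2\le(\eta')^2$. Averaging (16) shows that
$$\frac{\lambda_2t}{\sqrt2}\,N^{-p}k^{-1/2}\,\bar F\in\mathcal G_{j+1}(\infty,C).$$
Finally,
$$N^{-p}k^{-1/2}\gtrsim N^{-(2p+d-e)/2}=(D')^{-1/\gamma_{j+1}},$$
which completes the induction.

*Step 4: conclusion.* Apply the statement with $j=l$, $\eta=1/4$ and $D=n^{\gamma_l/(2+\gamma_l)}\le\sqrt n$. Every sum in the construction has at most $4D+1$ terms, which is at most $n\le K$ for $n\ge18$. Lemma 8 then gives
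$$\mathcal R_n^*\gtrsim\min\{D^{-2/\gamma_l},D/n\}=n^{-\frac2{2+\gamma_l}}.$$
For $n<18$, assertion c) follows from a) after decreasing $c_2$. □
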